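\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem*{restated}{Proposition 1}

\newcommand{\PC}{\mathcal{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\rt}{\mathrm{root}}

\title{A Short Proof of Edge Bounds for Marginal MAP\\ on Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge bounds certify that parts of a probabilistic circuit can be discarded
when solving a marginal MAP query. The main theorem of Choi, Friedman, and
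Van den Broeck states that a two-pass algorithm computes such bounds on every
smooth and decomposable circuit. In this paper, we show that the theorem is
false as printed, because the algorithm omits a factor at product nodes. We
restore the factor and prove the theorem with its original hypotheses and
conclusion. The proof carries one inequality down a path of the circuit and
needs no auxiliary constructions. It also shows that the printed algorithm
is valid on every circuit after a linear-time rescaling of the parameters.
\end{abstract}

\section{INTRODUCTION}

Probabilistic circuits (PCs) represent distributions as graphs of sums and
products. Under mild structural conditions they yield any marginal in linear
time, yet maximizing a marginal over the query variables, the marginal MAP
problem, is NP-hard. Exact solvers therefore rely on upper bounds, usually to
cut off branches of a search \citep{huang,mei}.

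\citet{cfv} use bounds to shrink the circuit itself. Their algorithm labels
each edge with a number meant to bound the probability of every query state
that uses the edge, and their main theorem (Proposition~1 there) asserts that
it does. The algorithm has since served as a subroutine in work on circuit
size \citep{leland}. The published argument unrolls the circuit into a tree,
builds a modified circuit for each node of that tree, and proves a lemma on
the marginals of these circuits. It then compares neighboring circuits by
summing over hidden states, and runs a further induction on path weights. We
know of no other proof, and of no published correction.

In this paper, we replace that argument by a direct one. We fix a query state
and consider the \emph{slack} of each node, the difference between its upper
bound and its value. One inequality relates the slacks at the two ends of an
edge, and applying it along a path gives the theorem.

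The statement needs one repair. We give a three-variable counterexample to
the theorem as printed, so that version cannot be proved. What we prove, for
all smooth and decomposable PCs and all query sets, is the theorem with the
update at product nodes corrected (Proposition~\ref{prop:main}). We then
deduce guarantees for the uncorrected algorithm
(Proposition~\ref{prop:printed}). The counterexample concerns the published
pseudocode; we make no claim about the accompanying software or experiments.

The edge bounds and the form of their recursion are due to \citet{cfv}, and
the forward pass to \citet{huang}. The missing factor is the familiar one
from circuit differentiation \citep{darwiche}. It also appears in the
backward pass of \citet{chan}, which treats circuits where \emph{every} sum
is replaced by a maximum. Our contributions are the counterexample and the
slack argument, which handles sums and maxima together.

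\section{BACKGROUND}

We keep the notation of \citet{cfv}. Bold capitals are sets of discrete
variables, bold lowercase letters are their assignments, and $[X]$ and
$[\neg X]$ are the indicators of $X=1$ and $X=0$.

\subsection{Marginal MAP}

Given a possibly unnormalized distribution over $\X$ and query variables
$\Q\subseteq\X$, marginal MAP asks for a state $\q$ of $\Q$ with the largest
marginal probability. Evidence needs no separate treatment here, since it
amounts to multiplying leaves of the circuit by indicators.

\subsection{Probabilistic Circuits}

A PC $\PC$ is a rooted directed acyclic graph, with edges $(n,c)$ from a node
$n$ to its children $c\in\ch(n)$. A leaf computes a nonnegative function
$f_n$ of one variable. A product node computes $n(\x)=\prod_c c(\x)$, and a
sum node computes $n(\x)=\sum_c\theta_{n,c}\,c(\x)$ with $\theta_{n,c}>0$.
The value of $\PC$ is that of its root.

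We assume that $\PC$ is \emph{smooth} (the children of a sum involve the same
variables) and \emph{decomposable} (the children of a product share no
variable). The marginals $n(\q)$ then obey the same sum and product rules,
where a leaf contributes $f_n(\q)$ if its variable is in $\Q$ and
$\sum_x f_n(x)$ otherwise.

\begin{defn}
A sum node is \emph{$\Q$-deterministic} if, for each $\q$, at most one of its
children $c$ has $c(\q)>0$.
\end{defn}

The \emph{output bounds} of \citet{huang} are computed from the leaves up:
\begin{equation}\label{eq:m}
\mm_n=
\begin{cases}
\max_{\q} n(\q) & \text{at a leaf,}\\
\prod_{c}\mm_c & \text{at a product,}\\
\max_{c}\theta_{n,c}\mm_c & \text{at a $\Q$-deterministic sum,}\\
\sum_{c}\theta_{n,c}\mm_c & \text{at any other sum.}
\end{cases}
\end{equation}

\begin{defn}\label{def:sub}
The \emph{$\q$-subcircuit} $\PC'_{\q}$ is the union of the paths from the
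root whose nodes are all nonzero at a common assignment $\x$ extending $\q$.
An \emph{edge bound} for $(n,c)$ is a number at least
\begin{equation}\label{eq:target}
\max_{\q:\,(n,c)\in\PC'_{\q}}\PC(\q).
\end{equation}
\end{defn}

If an edge bound is strictly below the probability of some known state, then
no optimal state uses the edge, and it can be pruned.

\section{EDGE BOUNDS FOR MARGINAL MAP}

We first see where the printed algorithm fails, and then state the corrected
algorithm and its guarantee.

\subsection{Motivation}\label{sec:example}

Algorithm~2 of \citet{cfv} starts from the bound $\mm_{\rt}$ and moves down
the circuit. Choosing the child $c$ of a $\Q$-deterministic node $n$ lowers
the output bound of $n$ by $\mm_n-\theta_{n,c}\mm_c$. The algorithm subtracts
this amount, scaled by the smallest product of edge parameters on a path from
the root to $n$.

Consider $\Q=\{X_1,X_2\}$ and the normalized, smooth, and decomposable PC
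$\PC=a\times s$, where
\begin{align*}
a&=0.5\,[X_1]+0.5\,[\neg X_1],\\
s&=0.4\,([X_2]\times[X_3])+0.6\,(b\times[\neg X_3]),\\
b&=0.25\,[X_2]+0.75\,[\neg X_2].
\end{align*}
The sums $a$ and $b$ are $\Q$-deterministic and $s$ is not. Thus $\mm_a=0.5$,
$\mm_b=0.75$, $\mm_s=0.85$, and $\mm_{\rt}=0.425$. For the edge
$e=(b,[X_2])$, the printed algorithm returns
\[
0.425-0.6\,(0.75-0.25)=0.125.
\]
However, $e$ is in the subcircuit of $\q=(1,1)$, as $\x=(1,1,0)$ shows, and
\[
\PC(\q)=0.5\,(0.4+0.6\cdot0.25)=0.275>0.125.
\]
This refutes the theorem as printed.

The failure affects pruning. Query states have probability $0.275$ if $X_2=1$
and $0.225$ if $X_2=0$, so $e$ is pruned whichever state supplies the lower
bound. The optimal states then drop to $0.2$ and are no longer optimal.

The cause is that a change at $b$ is multiplied on its way to the root both
by the parameter $0.6$ and by $\mm_a=0.5$, the other input of the root
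product. The published proof loses such factors in its formula for
$\mathcal{M}^{(n')}(\boldsymbol{y})-\mathcal{M}^{(c')}(\boldsymbol{y})$,
which scales a local change by the path parameters alone.

\subsection{Corrected Edge Bounds}

\paragraph{Computing the bounds}
Give each edge a \emph{slope} $w_{n,c}\geq0$ and a \emph{gap}
$g_{n,c}\geq0$:
\[
w_{n,c}=
\begin{cases}
\theta_{n,c} & \text{if $n$ is a sum,}\\
\prod_{c'\in\ch(n)\setminus\{c\}}\mm_{c'} & \text{if $n$ is a product,}
\end{cases}
\qquad
g_{n,c}=
\begin{cases}
\mm_n-\theta_{n,c}\mm_c & \text{if $n$ is a $\Q$-deterministic sum,}\\
0 & \text{otherwise.}
\end{cases}
\]
Algorithm~\ref{alg:eb} gives the backward pass. The printed algorithm is the
same procedure with $1$ in place of $w_{n,c}$ at product
nodes.\footnote{It also tests $\tr_n>0$ before processing $n$. That test
always succeeds there, because parameters are positive. We omit it, since a
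slope can be zero.} The slopes at a product node can be obtained from prefix
and suffix products. Hence, once the $\Q$-deterministic nodes are marked,
both versions take a linear number of arithmetic operations.

\begin{algorithm}[ht]
\caption{$\textsc{Corrected-Edge-Bounds}(\PC,\Q)$}\label{alg:eb}
\begin{algorithmic}[1]
\State compute $\mm$, $w$, and $g$
\State $(\rr_{\rt},\tr_{\rt})\gets(\mm_{\rt},1)$, and
       $(\rr_n,\tr_n)\gets(-\infty,+\infty)$ for all other $n$
\For{each node $n$, parents before children, and each $c\in\ch(n)$}
  \State $\rr_{n,c}\gets\rr_n-\tr_n\,g_{n,c}$ \label{line:edge}
  \State $\rr_c\gets\max(\rr_c,\rr_{n,c})$ \label{line:r}
  \State $\tr_c\gets\min(\tr_c,\tr_n\,w_{n,c})$ \label{line:t}
\EndFor
\State \Return $\rr_{n,c}$ for all edges $(n,c)$
\end{algorithmic}
\end{algorithm}

The algorithm works because, at each node $n$ of $\PC'_{\q}$, the register
$\rr_n$ exceeds $\PC(\q)$ by at least $\tr_n$ times the slack
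$\mm_n-n(\q)$. This surplus pays for the subtraction in
Line~\ref{line:edge} and leaves enough for the child.

\begin{prop}\label{prop:main}
For every smooth and decomposable PC $\PC$ over $\X$ and every
$\Q\subseteq\X$, each value $\rr_{n,c}$ returned by Algorithm~\ref{alg:eb} is
an edge bound for $(n,c)$.
\end{prop}

\paragraph{Example revisited}
The complete proof is in Appendix~\ref{app:main}; here we return to the
circuit of Section~\ref{sec:example}. Now $\tr_b=0.5\cdot0.6$, so
$\rr_e=0.425-0.3\cdot0.5=0.275$, which equals the maximum
in~\eqref{eq:target}. An arbitrary slope $w$ on the edge $(\rt,s)$ would give
$0.425-0.3w$. Our choice $w=\mm_a=0.5$ is therefore the largest valid one in
this example.

\section{GUARANTEES FOR THE PRINTED ALGORITHM}

Proposition~\ref{prop:main} also tells us how to use the printed algorithm
safely. Write $\tilde{\rr}$ and $\tilde{\tr}$ for its registers.

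One option is to check that the omitted factors do no harm. Another is to
make them equal to $1$, by a variant of the usual weight normalization for
sum-product networks \citep{zhao}. Suppose $\mm_{\rt}>0$, as otherwise $\PC$
is identically zero. Delete the nodes with $\mm_n=0$ and those that become
unreachable. Then replace each leaf function $f_n$ by $f_n/\mm_n$ and each
parameter $\theta_{n,c}$ by $\theta_{n,c}\mm_c/\mm_n$. This takes linear
time; call the result $\hat{\PC}$.

\begin{prop}\label{prop:printed}
Let $\PC$ be a smooth and decomposable PC over $\X$, and let
$\Q\subseteq\X$.
\begin{enumerate}
\item If $\tilde{\tr}_n\leq\tr_n$ whenever $g_{n,c}>0$, then the printed
algorithm returns edge bounds for $\PC$.
\item If $\mm_{\rt}>0$, then the outputs of the printed algorithm on
$\hat{\PC}$, multiplied by $\mm_{\rt}$, are edge bounds for $\PC$. The
deleted edges lie in no $\q$-subcircuit.
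\end{enumerate}
\end{prop}

The first part applies whenever the omitted factors multiply to at least $1$
along every path from the root to a $\Q$-deterministic node. In particular,
it covers the case that the published argument tacitly assumes, where they
multiply to exactly $1$. Both parts are proved in
Appendix~\ref{app:printed}.

\section{CONCLUSION}

The edge bounds of \citet{cfv} hold on all smooth and decomposable PCs once
the backward pass accounts for the other inputs of each product node, and
they can fail otherwise. Their validity follows from one inequality between
slacks, applied along one path. Shared nodes need no unrolling, because an
additional parent can only raise $\rr_c$ and lower $\tr_c$, and both changes
preserve the inequality that the proof maintains.

\begin{thebibliography}{9}

\bibitem[Chan and Darwiche(2006)]{chan}
Hei Chan and Adnan Darwiche.
On the robustness of most probable explanations.
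In \emph{UAI}, 2006. arXiv:1206.6819.

\bibitem[Choi et~al.(2022)]{cfv}
YooJung Choi, Tal Friedman, and Guy Van den Broeck.
Solving marginal MAP exactly by probabilistic circuit transformations.
In \emph{AISTATS}, PMLR 151, pages 10196--10208, 2022. arXiv:2111.04833.

\bibitem[Darwiche(2003)]{darwiche}
Adnan Darwiche.
A differential approach to inference in Bayesian networks.
\emph{Journal of the ACM}, 50(3):280--305, 2003.

\bibitem[Huang et~al.(2006)]{huang}
Jinbo Huang, Mark Chavira, and Adnan Darwiche.
Solving MAP exactly by searching on compiled arithmetic circuits.
In \emph{AAAI}, pages 1143--1148, 2006.

\bibitem[Leland and Choi(2025)]{leland}
John Leland and YooJung Choi.
On the hardness of approximating distributions with tractable probabilistic
models. arXiv:2506.01281, 2025.

\bibitem[Mei et~al.(2018)]{mei}
Jun Mei, Yong Jiang, and Kewei Tu.
Maximum a posteriori inference in sum-product networks.
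In \emph{AAAI}, 2018. arXiv:1708.04846.

\bibitem[Zhao et~al.(2015)]{zhao}
Han Zhao, Mazen Melibari, and Pascal Poupart.
On the relationship between sum-product networks and Bayesian networks.
In \emph{ICML}, 2015. arXiv:1501.01239.

\end{thebibliography}

\appendix

\section{Correctness of the Edge Bounds}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{restated}
For every smooth and decomposable PC $\PC$ over $\X$ and every
$\Q\subseteq\X$, each value $\rr_{n,c}$ returned by Algorithm~\ref{alg:eb} is
an edge bound for $(n,c)$.
\end{restated}

\begin{proof}
Fix $\q$ and let $d_n=\mm_n-n(\q)$. Then $d_n\geq0$ by induction from the
leaves, since the operations in~\eqref{eq:m} are monotone on nonnegative
inputs and a sum with at most one nonzero term equals its largest term.

Every edge $(n,c)$ of $\PC'_{\q}$ satisfies
\begin{equation}\label{eq:local}
d_n\;\geq\;g_{n,c}+w_{n,c}\,d_c .
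\end{equation}
\begin{itemize}
\item At a $\Q$-deterministic sum, $c(\q)>0$ forces
$n(\q)=\theta_{n,c}\,c(\q)$, which gives equality.
\item At any other sum,
$d_n=\sum_{c'}\theta_{n,c'}\,d_{c'}\geq\theta_{n,c}\,d_c$.
\item At a product, $\mm_n=w_{n,c}\,\mm_c$ and $n(\q)\leq w_{n,c}\,c(\q)$.
\end{itemize}

Now follow any path from the root in $\PC'_{\q}$. We claim that
$\rr_n\geq\PC(\q)+\tr_n d_n$ at each of its nodes. At the root this is an
equality. If it holds at $n$ and the next edge is $(n,c)$, then
Lines~\ref{line:edge}--\ref{line:t}, inequality~\eqref{eq:local}, and
$\tr_n,\tr_c\geq0$ give
\[
\rr_c\;\geq\;\rr_{n,c}
\;\geq\;\PC(\q)+\tr_n(d_n-g_{n,c})
\;\geq\;\PC(\q)+\tr_n w_{n,c}\,d_c
\;\geq\;\PC(\q)+\tr_c\,d_c
\;\geq\;\PC(\q).
\]
This proves both the claim at $c$ and the bound $\rr_{n,c}\geq\PC(\q)$. Every
edge of $\PC'_{\q}$ lies on such a path.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:printed}}\label{app:printed}

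\begin{proof}
(1) We have $\tilde{\rr}_{\rt}=\rr_{\rt}$. If $\tilde{\rr}_n\geq\rr_n$, the
hypothesis gives
\[
\tilde{\rr}_{n,c}=\tilde{\rr}_n-\tilde{\tr}_n\,g_{n,c}
\;\geq\;\rr_n-\tr_n\,g_{n,c}=\rr_{n,c}.
\]
Taking maxima over parents preserves this inequality. So
$\tilde{\rr}\geq\rr$ on every edge, and Proposition~\ref{prop:main} applies.

(2) A node with $\mm_n=0$ has $n(\q)=0$ for all $\q$. Every path from the
root through a deleted edge meets such a node, so no deleted edge is in a
$\q$-subcircuit. A surviving product loses no child, and a surviving sum
loses only zero terms.

By induction from the leaves, each node $n$ of $\hat{\PC}$ computes its
original function divided by $\mm_n$. The $\Q$-deterministic nodes and the
$\q$-subcircuits are therefore unchanged, and~\eqref{eq:m} gives output bound
$1$ at every node of $\hat{\PC}$. All slopes at its product nodes are thus
$1$, so the printed algorithm coincides with Algorithm~\ref{alg:eb} on
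$\hat{\PC}$. Apply Proposition~\ref{prop:main} and use
$\PC(\q)=\mm_{\rt}\,\hat{\PC}(\q)$.
\end{proof}

\subsection{Agreement with the Original Definitions}

\citet{cfv} define subcircuits through contexts. The context $\gamma_n$ is
the set of assignments $\x$ that make every node on some path from the root
to $n$ nonzero. An edge $(n,c)$ is in the $\q$-subcircuit if some
$\x\in\gamma_n\cap\gamma_c$ extends $\q$. Since $c$ is a child of $n$, we
have $\x\in\gamma_n\cap\gamma_c$ exactly when $\x\in\gamma_n$ and
$c(\x)>0$. This is Definition~\ref{def:sub}.

For an edge in no subcircuit, the maximum in~\eqref{eq:target} is empty and
imposes no condition. Proposition~\ref{prop:main} also holds if an empty
maximum is read as $0$. Indeed, with every $n(\q)$ replaced by $0$,
inequality~\eqref{eq:local} holds on all edges, and the same chain of
inequalities gives $\rr_{n,c}\geq0$.

\end{document}
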